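# Slot-by-Slot Convergence of Decentralized Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*—The synchronous protocol of Gan, Topcu and Low drives the total demand of $N$ electric vehicles (EVs) over $T$ slots to a unique optimal profile. We ask how many rounds it takes until every slot is within $\epsilon N$ of its optimal demand, when charging rates are at most 1. For a smooth, strongly convex cost and a step size of order $1/N$, we prove that $O(N\epsilon^{-1}\log(T/\epsilon))$ rounds suffice. The factor $N/\epsilon$ is necessary up to logarithms. For the quadratic cost and $\epsilon$ below a constant times $\log^{-5}N$, we construct fleets that need $\Omega(N/(\epsilon\log^5N))$ rounds. They have slot-dependent rate limits and a horizon quasi-polynomial in $N/\epsilon$. The cause is an instability: although the peak never rises, the protocol multiplies its largest slot error by $\Omega(N/\log^4N)$. We then give a modified protocol with the same messages that needs $O(\epsilon^{-1}\log^{3/2}(T/\epsilon))$ rounds for every fleet size.**

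***Index Terms*—Electric vehicle charging; gradient projection; maximum norm; worst-case convergence.**

NOTATION

| | |
|---|---|
| $D$ | base demand profile |
| $r_n,\ \overline r_n,\ R_n$ | charging profile, rate limit and rate sum of EV $n$ |
| $Y^k,\ Y^*$ | total demand in round $k$, and at the optimum |
| $\Pi_n$ | Euclidean projection onto the feasible set of EV $n$ |
| $[x]_I$ | point of the interval $I$ nearest to $x$ |
| $x(S),\ x^+$ | $\sum_{t\in S}x(t)$ and $\max\{0,x\}$ |

## I. INTRODUCTION

In the protocol of Gan, Topcu and Low [1], called Algorithm A1, a utility broadcasts a price profile, each EV revises its schedule, and the utility revises the price. The total demand converges to a profile $Y^*$ that does not depend on the cost function.

A real negotiation stops after finitely many rounds, and energy is then procured and priced slot by slot. It is therefore natural to ask when *each* slot is close to its limit, and whether slots that are all close remain so. A small total cost answers neither question, since it can hide a large error in a few slots.

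The related bounds known to us are of three kinds. First, A1 is a gradient projection method, so its cost converges at rate $O(1/k)$ [2]. This makes every slot accurate to $\epsilon N$ after $O(T/\epsilon^2)$ rounds. Standard acceleration, as used for graph densities in [3], gives $O(\sqrt T/\epsilon)$. Second, with quadratic cost and step size $1/N$, A1 is the alternating projection method for decomposable submodular minimization. That method converges linearly, with a time constant polynomial in $T$ [4], [5], [6]. Third, for graphs, purpose-built methods estimate the density of every vertex from approximately locally optimal orientations [7], [8], [9]. The distributed algorithms in [9] give multiplicative guarantees, with round bounds at least quadratic in $1/\epsilon$. None of these works determines the behavior of A1 in the maximum norm.

This paper makes three contributions, all for rate limits at most 1.

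1. For smooth, strongly convex costs, we bound the number of rounds of A1 with only a logarithmic dependence on $T$ (Theorem 1).
2. For the quadratic cost and $\epsilon$ below a constant times $\log^{-5}N$, we show that this bound is tight up to logarithmic factors (Theorem 2). The construction uses long horizons and general availability patterns. In it, A1 starts close to optimal in every slot and then lifts a slot from the bottom of the valley to nearly the peak.
3. We remove the dependence on $N$ by adding a small permanent penalty and momentum (Theorem 3). This replaces the factor $\sqrt T$ of standard acceleration by a power of a logarithm.

Section II states the problem, and Section III examines the level sets of $Y^*$. Section IV contains the three theorems. Section V builds the worst-case fleet, with two proofs deferred to the appendix. Section VI gives extensions.

## II. PROBLEM FORMULATION

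EV $n\in\{1,\dots,N\}$ chooses a profile from the non-empty set

$$\mathcal F_n=\Big\{r_n\in\mathbb R^T:\ 0\le r_n(t)\le\overline r_n(t)\ \text{for all }t,\ \ \sum_t r_n(t)=R_n\Big\}.$$

Units are chosen so that $\overline r_n(t)\le1$. EV $n$ is *available* in slot $t$ if $\overline r_n(t)>0$. The total demand is $Y=D+\sum_nr_n$, and a feasible profile is *optimal* if it minimizes $\sum_tU(Y(t))$. All optimal profiles have the same total demand $Y^*$, for every strictly convex $U$ [1, Theorems 1 and 2]. We assume constants $0<\alpha\le\beta$ with

$$\alpha(x-y)\le U'(x)-U'(y)\le\beta(x-y),\qquad x\ge y. \tag{1}$$

**Algorithm A1** [1]: Given $0<\gamma\le1/(N\beta)$, each EV computes

$$r_n^0=\Pi_n\big(-\gamma U'(D)\big),\qquad r_n^{k+1}=\Pi_n\big(r_n^k-\gamma U'(Y^k)\big),$$

where $Y^k=D+\sum_nr_n^k$.

We count rounds from the first reported profile, so that every $r^k$ is feasible, and we omit the stopping test.

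*Definition 1:* The *slot error* in round $k$ is $\|Y^k-Y^*\|_\infty$.

The slot error never exceeds $N$, so we measure it in the form $\epsilon N$.

## III. LEVEL SETS OF THE OPTIMAL DEMAND

The two properties below are standard. They reflect the theory of lexicographically optimal bases [10].

*Property 1:* A feasible $r^*$ with total demand $Y$ is optimal if and only if, for all $n,s,t$,

$$r_n^*(s)>0\ \text{ and }\ r_n^*(t)<\overline r_n(t)\quad\Longrightarrow\quad Y(s)\le Y(t).$$

*Proof:* The feasible directions of $\mathcal F_n$ at $r_n^*$ are generated by transfers from such an $s$ to such a $t$. Since $U'$ is strictly increasing, the statement is the first order optimality condition. ■

*Definition 2:* The *excess* of a feasible total demand $Y$ at level $\tau$ is

$$G_\tau(Y)=\sum_t(Y(t)-\tau)^+-\sum_t(Y^*(t)-\tau)^+.$$

*Property 2:* We have $0\le G_\tau(Y)\le NT$. If $\tau$ lies strictly between $Y^*(t)$ and $Y(t)$, then $G_\tau(Y)\ge|Y(t)-\tau|$.

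*Proof:* The upper bound follows from $\|Y-Y^*\|_\infty\le N$. Let $S=\{t:Y^*(t)>\tau\}$ and let $r^*$ be optimal. By Property 1, each $r_n^*$ vanishes on $S$ or equals $\overline r_n$ outside $S$. Either way it minimizes $r_n(S)$ over $\mathcal F_n$, so $Y(S)\ge Y^*(S)$. The remaining claims follow from

$$G_\tau(Y)=Y(S)-Y^*(S)+\sum_{t\in S}(\tau-Y(t))^++\sum_{t\notin S}(Y(t)-\tau)^+.\qquad■$$

## IV. DECENTRALIZED ALGORITHMS

### A. Upper Bound for Algorithm A1

By (1), $U'$ maps onto $\mathbb R$. Hence the projection in A1 can be written

$$r_n^{k+1}(t)=\Big[r_n^k(t)+\gamma\big(U'(\lambda_n^k)-U'(Y^k(t))\big)\Big]_{[0,\overline r_n(t)]} \tag{2}$$

for some number $\lambda_n^k$, the *water level* of EV $n$. The excess contracts at every level that is away from all water levels.

*Lemma 1:* Let $d_k(\tau)=\min_n|\tau-\lambda_n^k|$. Then

$$G_\tau(Y^{k+1})\le\frac{G_\tau(Y^k)}{1+\gamma\alpha\,d_k(\tau)}.$$

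*Proof:* Write $d=d_k(\tau)$, $\delta_n=r_n^{k+1}-r_n^k$ and $S=\{t:Y^{k+1}(t)>\tau\}$. Define $\nu(t)=(\tau-Y^k(t))^+$ on $S$, and $\nu(t)=(Y^k(t)-\tau)^+$ on its complement $S^c$. Since $N\gamma\beta\le1$,

$$G_\tau(Y^k)-G_\tau(Y^{k+1})=\sum_t\nu(t)-\sum_n\delta_n(S)\ \ge\ \sum_n\Big(\gamma\beta\sum_t\nu(t)-\delta_n(S)\Big). \tag{3}$$

Let $r^*$ be optimal. We show that the $n$th summand on the right is at least $\gamma\alpha d\,(r_n^{k+1}(S)-r_n^*(S))$.

Suppose $\lambda_n^k\le\tau-d$, and let $t\in S$. By (1), $U'(Y^k(t))-U'(\lambda_n^k)\ge\alpha d-\beta\nu(t)$. If $r_n^{k+1}(t)>0$, then (2) gives $\gamma\beta\nu(t)-\delta_n(t)\ge\gamma\alpha d$. If $r_n^{k+1}(t)=0$, then $\delta_n(t)\le0$. Since rates are at most 1, in both cases

$$\gamma\beta\nu(t)-\delta_n(t)\ge\gamma\alpha d\,r_n^{k+1}(t).$$

Summing over $S$ proves the claim for this EV.

Otherwise $\lambda_n^k\ge\tau+d$. The symmetric argument gives, for $t\in S^c$,

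$$\gamma\beta\nu(t)+\delta_n(t)\ge\gamma\alpha d\,\big(\overline r_n(t)-r_n^{k+1}(t)\big)\ge\gamma\alpha d\,\big(r_n^*(t)-r_n^{k+1}(t)\big).$$

Sum over $S^c$, and use that $\delta_n$ and $r_n^*-r_n^{k+1}$ both sum to zero over all slots. This proves the claim again.

Thus (3) is at least $\gamma\alpha d\,(Y^{k+1}(S)-Y^*(S))$. Finally, $G_\tau(Y^{k+1})\le Y^{k+1}(S)-Y^*(S)$, because $\sum_t(Y^*(t)-\tau)^+\ge Y^*(S)-\tau|S|$. ■

*Theorem 1:* Assume (1) and $0<\gamma\le1/(N\beta)$, and let $0<\epsilon\le1$. The slot error of Algorithm A1 is at most $\epsilon N$ in every round

$$k\ge\frac{18}{\gamma\alpha\epsilon}\ln\frac{2T}{\epsilon}.$$

*Proof:* Suppose $|Y^k(t)-Y^*(t)|>\epsilon N$. Let $I$ be the open interval of length $\epsilon N/2$ that starts at $Y^*(t)$ and extends toward $Y^k(t)$. For $\tau\in I$, Property 2 gives $G_\tau(Y^k)>\epsilon N/2$ and $G_\tau(Y^0)\le NT$. By Lemma 1,

$$\sum_{j<k}\ln\big(1+\gamma\alpha d_j(\tau)\big)<\ln(2T/\epsilon),\qquad\tau\in I.$$

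There are only $N$ water levels in round $j$. So $d_j(\tau)<\epsilon/8$ holds on a set of measure at most $\epsilon N/4$, which is half of $I$. The average of the left side over $I$ is therefore at least

$$\frac k2\ln\Big(1+\frac{\gamma\alpha\epsilon}8\Big)\ge\frac{k\gamma\alpha\epsilon}{18},$$

where we used $\gamma\alpha\epsilon\le1$. This contradicts the choice of $k$. ■

*Remark 1:* By Lemma 1, $\sum_t(Y^k(t)-\tau)^+$ is non-increasing in $k$ for every $\tau$. Thus each iterate is majorized by the previous one. The peak never rises, the lowest demand never falls, and no cost $\sum_tV(Y^k(t))$ with $V$ convex ever increases.

### B. Lower Bound for Algorithm A1

Remark 1 suggests that A1 is stable in the maximum norm, and that the factor $1/\gamma\ge N\beta$ in Theorem 1 is an artifact of the proof. Both suggestions are false.

*Theorem 2:* There are absolute constants $c_0,C,N_0>0$ with the following property. Let $U(x)=x^2/2$, $N\ge N_0$ and $0<\gamma\le1/N$, and let $K\ge1/\gamma$ be an integer. There are an instance with $N$ EVs and $\ln T\le C\ln^2N\,\ln K$, and a number $\delta$ with $c_0/(\gamma K\ln N)\le\delta\le1/(\gamma K)$, such that Algorithm A1 satisfies

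$$\|Y^0-Y^*\|_\infty=\delta,\qquad\|Y^K-Y^*\|_\infty\ge\frac{c_0N}{\ln^4N}\,\delta.$$

The proof is in Section V. By Remark 1, the peak on this instance is within $\delta$ of optimal in every round.

*Corollary 1:* Let $U(x)=x^2/2$, $N\ge N_0$, $\gamma=1/(2N)$ and $0<\epsilon\le c_0^2/(4\ln^5N)$. There is an instance with $\ln T=O(\ln^2N\ln(N/\epsilon))$ whose slot error exceeds $\epsilon N$ in some round

$$K\ge\frac{c_0^2N}{2\epsilon\ln^5N}.$$

On that instance, Theorem 1 is tight up to a power of $\ln(N/\epsilon)$.

*Proof:* The displayed bound is at least $1/\gamma$. Let $K$ be its ceiling, which is at most twice the bound. Theorem 2 gives a slot error of at least $c_0^2N/(\gamma K\ln^5N)\ge2\epsilon N$. ■

*Remark 2:* The instance has slot-dependent rate limits, and an EV need not be available in consecutive slots. Problem OC of [1] allows this, but its special case of a single plug-in window does not. A long horizon is unavoidable, because $O(T/\epsilon^2)$ rounds always suffice.

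### C. An Algorithm Independent of the Fleet Size

A1 was designed to avoid the permanent penalty used in [11]. We restore one, in the simpler form $\frac\mu2\|r_n\|^2$, and show that it changes no slot by much.

Suppose at most $\Delta$ EVs are available in any slot, where $\Delta=N$ is always valid. Given $0<\epsilon\le1$, set

$$j_0=\Big\lceil\frac{5\ln2T}\epsilon\Big\rceil,\quad\mu=\frac{\epsilon\Delta}{4j_0},\quad\Lambda=\Delta+\mu,\quad\kappa=\frac\Lambda\mu,\quad\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Algorithm A3:** Start from $r_n^{-1}=r_n^0=\Pi_n(-D/\Lambda)$. For $k=0,1,\dots$:

1) The utility broadcasts $p^k=Y^k+\theta(Y^k-Y^{k-1})$.
2) EV $n$ forms $\tilde r_n=r_n^k+\theta(r_n^k-r_n^{k-1})$ and reports
$$r_n^{k+1}=\Pi_n\big(\tilde r_n-(p^k+\mu\tilde r_n)/\Lambda\big).$$

This is Nesterov's accelerated projected gradient method for

$$F(r)=\frac12\Big\|D+\sum_nr_n\Big\|^2+\frac\mu2\sum_n\|r_n\|^2.$$

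Let $r^\mu$ minimize $F$ over the feasible profiles, and let $Y^\mu$ be its total demand. The next proof adapts the level-set growth argument for locally optimal orientations [7], [8], [9].

*Lemma 2:* $\|Y^\mu-Y^*\|_\infty\le\epsilon\Delta/2$.

*Proof:* Let $r^*$ be optimal, $g_n=r_n^\mu-r_n^*$ and $e=Y^\mu-Y^*$. Suppose $g_n(s)>0>g_n(t)$. Optimality of $r^\mu$ gives $Y^\mu(s)+\mu r_n^\mu(s)\le Y^\mu(t)+\mu r_n^\mu(t)$, and Property 1 gives $Y^*(t)\le Y^*(s)$. Hence

$$e(t)\ge e(s)-\mu. \tag{4}$$

Let $S_y=\{t:e(t)>y\}$. If $g_n(S_y)>0$, then by (4) every negative entry of $g_n$ lies in $S_{y-\mu}$. So $g_n(S_y)=-g_n(S_y^c)$ is at most the number of slots of $S_{y-\mu}\setminus S_y$ in which $n$ is available. This bound is trivial if $g_n(S_y)\le0$. Summing over $n$,

$$y\,|S_y|\le e(S_y)\le\Delta\big(|S_{y-\mu}|-|S_y|\big).$$

If $S_{\epsilon\Delta/2}$ is non-empty, apply this $j_0$ times while $y$ descends from $\epsilon\Delta/2$ to $\epsilon\Delta/4$. We get $T\ge(1+\epsilon/4)^{j_0}\ge\exp(j_0\epsilon/5)\ge2T$, a contradiction. The same argument applies to $-e$ and $-g_n$. ■

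*Theorem 3:* The slot error of Algorithm A3 is at most $\epsilon\Delta$ in every round

$$k\ge\frac6\epsilon\sqrt{\ln2T}\,\ln\frac{8T}{\epsilon^2}.$$

*Proof:* On the at most $\Delta T$ coordinates $(n,t)$ with $\overline r_n(t)>0$, $F$ is $\Lambda$-smooth and $\mu$-strongly convex. For such a function the accelerated method satisfies [12, Theorem 10.42]

$$F(r^k)-F(r^\mu)\le(1-\kappa^{-1/2})^k\Big(F(r^0)-F(r^\mu)+\frac\mu2\|r^0-r^\mu\|^2\Big).$$

Since $r^0$ is one projected gradient step from $0$, we also have $F(r^0)-F(r^\mu)\le\frac\Lambda2\|r^\mu\|^2$ [12, Theorem 10.16]. Both squared norms are at most $\Delta T$, and $\Lambda+\mu\le2\Delta$. Optimality of $r^\mu$ gives $F(r^k)-F(r^\mu)\ge\frac12\|Y^k-Y^\mu\|^2$. Therefore

$$\|Y^k-Y^\mu\|^2\le2\Delta^2T\exp(-k/\sqrt\kappa).$$

As $\kappa=1+4j_0/\epsilon\le36\epsilon^{-2}\ln2T$, the right side is at most $(\epsilon\Delta/2)^2$. Lemma 2 completes the proof. ■

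## V. A WORST-CASE FLEET

Fix $N,\gamma,K$ as in Theorem 2, and note that $K\ge N$. We build a circuit that repeatedly doubles the height of a deviation while halving its duration, somewhat like a voltage multiplier. We then realize the circuit by slots and EVs.

### A. A Doubling Circuit

A *signal* is a sequence $(u^k)_{0\le k\le K}$ together with a number $\operatorname{rest}(u)$. A *node* $x$ is a signal generated from earlier signals through *links*. Link $i$ has a driving signal $u_i$, an integer multiplicity $m_i$, an interval $I_i\ni0$, and a state $q_i$ with $q_i^0=0$. The dynamics are

$$x^k=\operatorname{rest}(x)+\sum_im_iq_i^k,\qquad q_i^{k+1}=\big[q_i^k+\gamma(u_i^k-x^k)\big]_{I_i}. \tag{5}$$

We always have $\gamma\sum_im_i\le1$, so $x^{k+1}$ is a convex combination of $x^k$ and the $u_i^k$.

*Definition 3:* Fix $0<\eta\le1/36$. For an integer $\ell\le K$, a signal $u$ with rest level $c$ is an *$(h,\ell)$-rise* if

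1) $c\le u^k\le c+h$ for all $k$;
2) $u^k\ge c+(1-\eta)h$ for $K-\ell\le k\le K$;
3) $\gamma\sum_{k<K}(u^k-c)\le1/8$.

It is an *$(h,\ell)$-fall* if $2c-u$ is an $(h,\ell)$-rise.

*Lemma 3:* Let $b$ and $y$ be $(h,\ell)$-rises with rest levels $c$ and $c+h$. Let $f$ be an $(h,\ell)$-fall with rest level $c+h$. Let $m$ and $M=8m/\eta$ be integers with

$$\gamma(M+m)\le1,\qquad\gamma m\ell\ge8/\eta^2,\qquad h\le m/16.$$

Define two nodes, each with a weak and a strong link:

| Node | Rest level | Weak link (multiplicity $m$) | Strong link (multiplicity $M$) |
|---|---|---|---|
| $w$ | $c+h$ | driver $y$, interval $[-\frac12,\frac12]$ | driver $f$, interval $[-z^*,\frac12]$ |
| $v$ | $c$ | driver $b$, interval $[-\frac12,\frac12]$ | driver $w$, interval $[-\frac12,0]$ |

For a suitable $z^*\in[\gamma h,\frac12]$, the node $v$ is a $(2h,\ell')$-rise, where $\ell'=\lfloor(\frac12-8\eta)\ell\rfloor\ge(\frac12-9\eta)\ell$.

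The proof is in the appendix. During the last $\ell$ rounds, $w$ first follows $f$ down to about $c$. Near the midpoint its strong link is exhausted, and it follows $y$ up to about $c+2h$. The strong link of $v$ starts at its upper limit and cannot raise $v$. While $w$ is low, however, $b$ pushes that link away from its limit. This creates enough room for $v$ to follow $w$ upward afterwards.

Negating all levels and intervals gives the corresponding circuit for falls.

### B. The Cascade

Let $J$ be the largest integer with $3\cdot10^7J^42^J\le N$, so that $2^J=\Theta(N/\ln^4N)$. Set

$$\eta=\frac1{36J},\qquad\phi=\frac1{\lceil\gamma K/\eta\rceil},\qquad h_j=2^{j-1}\phi,\qquad m_j=\frac{2^{j+4}}{\eta^2}.$$

For each $c\in\{0,h_0,2h_0,\dots,h_J\}$, take the two *sources*

$$c\pm h_0\Big(1-\frac{\gamma\phi}{1+\phi}\Big)^k \tag{6}$$

with rest level $c$. Since $\gamma K\phi\le\eta$, they are an $(h_0,K)$-rise and an $(h_0,K)$-fall.

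At stage $j$, divide $[0,h_J]$ into cells of length $h_j$. Each cell has an $(h_j,\ell_j)$-rise resting at its bottom and an $(h_j,\ell_j)$-fall resting at its top. The sources provide stage 0, with $\ell_0=K$. Lemma 3 and its mirror image, with $m=m_j$, produce the two signals of a stage $j+1$ cell from those of its halves.

The hypotheses of the lemma hold at every stage. First,

$$\ell_j\ge2^{-j}(1-18\eta)^jK\ge2^{-j-1}K,$$

which gives $\gamma m_j\ell_j\ge8/\eta^2$. Second, $h_j\le m_j/16$. Third, each stage has total multiplicity at most $288\cdot2^J\eta^{-3}$. Counting also one unit for each source, the total multiplicity $N_1$ satisfies

$$N_1\le1.4\cdot10^7J^42^J,\qquad2N_1+2\le N.$$

In particular $\gamma(M+m)\le1$ for every node.

The rise at stage $J$ has rest level $0$, and its value in round $K$ is at least $(1-\eta)h_J$.

### C. Realization by Electric Vehicles

*Slots.* Put the sources in layer 0. Put the nodes $w$ and $v$ built from stage $j$ in layers $2j+1$ and $2j+2$. Let

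$$\rho=1/\big\lceil(3K)^{2J+2}/h_0\big\rceil,\qquad T_0=\rho^{-2J}/\phi.$$

Represent each signal in layer $l$ by a group of $T_0\rho^l$ identical slots. For each source level $c$, add a *bridge* group of $\phi T_0$ slots with rest level $c$. The bridge has a link of multiplicity 1 and interval $[-\frac12,\frac12]$ from each of the two sources at level $c$. The base demand $D$ of every slot is its rest level. There are at most $N$ groups, so $\ln T=O(\ln^2N\ln K)$.

*Vehicles.* A link from $u$ to $x$ with multiplicity $m$ and interval $I$ becomes $m$ identical EVs. Their rate limit is the length of $I$ on the group of $x$, is 1 on the group of $u$, and is 0 elsewhere. With $\sigma=-\min I$, consider the profile with rate

$$\sigma\ \text{ on }x,\qquad\sigma+\gamma\big(\operatorname{rest}(x)-\operatorname{rest}(u)\big)\ \text{ on }u,$$

and let $R_n$ be its sum. The second rate is one of $\frac12$, $z^*$, $\frac12-\gamma h_j$ and $\gamma h_j$, so it lies in $[\gamma h_0,\frac12]$. The profile is feasible, and on the available slots it differs from $-\gamma D$ by a constant. Hence it is the initial profile $r_n^0$ of A1.

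The other $N-N_1\ge N_1+2$ EVs are inflexible, with $R_n=\sum_t\overline r_n(t)$. Choose their limits so that $Y^0=D+N_1+1$, except for an additional $h_0$ on rising sources and $-h_0$ on falling sources. This requires a load in $[0,N_1+2]$ in each slot, which they can supply.

*Dynamics.* By symmetry, all profiles remain constant on groups. Write $\hat x^k$ for the total demand on the group of $x$ minus $N_1+1$. Let $\rho'$ be the size of the group of $x$ divided by that of its driver $u$. If an EV has rate $\sigma+\hat q$ on $x$, its rate on $u$ has dropped by $\rho'\hat q$. That rate stays in $[0,1]$ for all $\hat q\in I$, because $\rho'\le\rho\le\gamma h_0$ for nodes and $\rho'=\phi\le1$ for bridges. The projection in A1 is thus a one-dimensional problem, with solution

$$\hat q^{k+1}=\Big[\hat q^k+\frac\gamma{1+\rho'}(\hat u^k-\hat x^k)\Big]_I. \tag{7}$$

*Lemma 4:* For every node $x$ of the cascade and every $k\le K$, we have $|\hat x^k-x^k|\le h_0/4$.

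The proof is in the appendix.

*Proof of Theorem 2:* Starting from $r^0$, set $\hat q=\pm\frac12$ on the two links of each bridge, with the plus sign for the rising source. Since $h_0=\phi/2$, the total demand becomes exactly $D+N_1+1$.

This profile satisfies Property 1. Indeed, every link joins groups with equal rest levels, except the strong links of the nodes $v$. For a rise, such an EV is at its rate limit on the lower group. For a fall, it has rate zero on the higher group. Hence $Y^*=D+N_1+1$.

It follows that $\|Y^0-Y^*\|_\infty=\delta$ with $\delta=h_0$, and $\eta/(4\gamma K)\le h_0\le\eta/(2\gamma K)$. By Lemma 4, the slots of the last rise have error at least

$$(1-\eta)h_J-h_0/4\ge2^{J-1}\delta$$

in round $K$. ■

## VI. EXTENSIONS

### A. Tracking a Given Profile

Theorems 1 and 3 assume nothing about the sign or size of $D$. Subtracting a target profile from $D$ gives the same bounds for the tracking problem of [1, Section VI-A].

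### B. Local Densities of a Graph

Take the $T$ vertices of a graph as slots, with $D=0$. Take each of its $N$ edges as an EV with $R_n=1$ and rate limit 1 at its two endpoints. Then $Y^*$ is the vector of local densities [3], [9], and $\Delta$ is the maximum degree.

Algorithm A3 communicates only along edges. By Theorem 3, it estimates every density to additive error $a\le\Delta$ in $O\big((\Delta/a)\log^{3/2}(T\Delta/a)\big)$ rounds. The bound in [3], which controls the Euclidean error, is $O(\sqrt{N\Delta}/a)$.

## VII. CONCLUSIONS

Algorithm A1 never increases any convex cost of the total demand, yet it can amplify its largest slot error by a factor almost linear in the fleet size. For the quadratic cost, a step size of order $1/N$, and $\epsilon$ below a constant times $\log^{-5}N$, its worst-case number of rounds is $N/\epsilon$ up to powers of $\log(NT/\epsilon)$. A small permanent penalty, combined with momentum, removes the factor $N$.

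The lower bound is asymptotic, with large constants, and we do not claim that the instability occurs on short horizons. We have not determined whether it persists for constant $\epsilon$, or when each EV has a single window and a constant rate limit.

## APPENDIX

*Proof of Lemma 3:* Take $c=0$. We ignore the interval endpoints $\pm\frac12$ and check in Step 4 that they are never exceeded.

Let $s=\lceil\eta\ell\rceil$. The hypotheses give $\eta\ell\ge1$, hence $s\le2\eta\ell$, and $\gamma ms\ge8/\eta$. Thus

$$(1-\gamma m/2)^s\le\exp(-4/\eta)\le\eta/8. \tag{8}$$

Set

$$k_0=K-\ell,\qquad k_1=k_0+s,\qquad k_2=K-\ell'-2s,\qquad k_3=k_2+s,$$

so that $k_1<k_2$. Both nodes stay in $[0,2h]$.

Call a step of a node *free* if no clipping occurs. In a free step the node moves a fraction $\gamma(M+m)$ of the way to its *target*, the multiplicity-weighted mean of its drivers. The target is within $2hm/M=\eta h/4$ of the strong driver.

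*Step 1: $w$ is low from $k_1$ to $k_2$.* Write $\pi$ and $-z$ for the weak and strong states of $w$. Then $w=h+m\pi-Mz$ and $z\le z^*$. The sum $\Gamma^k=\gamma\sum_{i<k}(y^i-f^i)$ is non-decreasing and at most $\frac14$. Define

$$z^*=\frac{m\Gamma^{k_2}+h}{M+m}\in[\gamma h,\tfrac12].$$

The recursion without clipping has $\pi^k+z^k=\Gamma^k$, and therefore

$$(M+m)z^k=m\Gamma^k+h-w^k. \tag{9}$$

It also keeps $w^k\ge0$, so $z^k\le z^*$ for $k\le k_2$. Hence the true recursion is free up to round $k_2$. From $k_0$ onward the target is at most $\frac54\eta h$. By (8),

$$w^k\le\tfrac32\eta h,\qquad k_1\le k\le k_2. \tag{10}$$

*Step 2: $w$ is high from $k_3$ onward.* For $k\ge k_2$, we claim that $z^k<z^*$ implies $w^k\le\frac32\eta h$. This holds at $k_2$ by (10). If $z^{k+1}<z^*$, then the step was free, and either $z^k<z^*$ or $w^k<f^k\le\eta h$. In both cases $w^k$ and the target are at most $\frac32\eta h$, and so is $w^{k+1}$.

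Now let

$$g^k=(2-\eta)h-w^k+M(z^*-z^k).$$

Then $g^{k+1}=g^k-\gamma m(y^k-w^k)$, and (9) gives $g^{k_2}\le2h$. If $z^k=z^*$, then $y^k-w^k\ge g^k$. If $z^k<z^*$, then $y^k-w^k\ge h$ by the claim. Induction gives

$$g^k\le2h(1-\gamma m/2)^{k-k_2},\qquad k\ge k_2.$$

Since $w^k\ge(2-\eta)h-g^k$, (8) yields

$$w^k\ge(2-\tfrac54\eta)h,\qquad k\ge k_3. \tag{11}$$

*Step 3: $v$ follows $w$.* Write $\pi'$ and $-z'$ for the states of $v$. Then $v=m\pi'-Mz'$ and $z'^{\,k+1}=(z'^{\,k}+\gamma(v^k-w^k))^+$.

Fix $k\in[k_2,K]$. Let $\bar\pi$ and $\bar z$ be the changes in $\pi'$ and $z'$ from round $k_1$ to round $k$. Then

$$\bar\pi+\bar z\ge\gamma\sum_{i=k_1}^{k-1}(b^i-w^i),\qquad m\bar\pi\le2h+M\bar z.$$

By (10), $b^i-w^i\ge(1-\frac52\eta)h$ for $k_1\le i<k_2$. For later $i$, $b^i-w^i\ge-(1+\eta)h$. The sum is therefore at least

$$\big(\ell-2\ell'-5s-\tfrac52\eta\ell\big)h\ge\tfrac72\eta\ell h.$$

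Consequently $(M+m)\bar z\ge\frac72\gamma m\eta\ell h-2h>0$. So $z'^{\,k}>0$ throughout $[k_2,K]$, and all steps of $v$ in this range are free.

By (11), the target of $v$ is at least $(2-\frac32\eta)h$ from $k_3$ onward. By (8),

$$v^k\ge(2-\tfrac74\eta)h\ge(1-\eta)\,2h,\qquad k\ge k_3+s=K-\ell'.$$

*Step 4: area and endpoints.* We have $m\pi'=v+Mz'\ge0$ and $\pi'^{\,k}=\gamma\sum_{i<k}(b^i-v^i)$. Hence $\gamma\sum_{i<K}v^i\le\gamma\sum_{i<K}b^i\le\frac18$, which is the last condition in Definition 3. It also follows that $0\le z'\le\pi'\le\frac18$.

For $w$, we have $z^k\ge-3h/M$ for all $k$. This follows from (9) for $k\le k_2$, and from $g^k\le2h$ afterwards. Since $Mz^*\le h+m/4$, the quantity $m\pi=w-h+Mz$ lies in $[-4h,\,2h+m/4]$. As $h\le m/16$, no state leaves $[-\frac12,\frac12]$. ■

*Proof of Lemma 4:* Let $E_l$ be the largest value of $|\hat x^k-x^k|$ over $k\le K$ and over sources and nodes in layers at most $l$. The links from a group to later layers change its demand by at most $N\rho$.

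Consider first a bridge and its two sources, without the changes caused by later layers. The two link states are opposite and the bridge stays at $c$. By (7), the sources then follow (6) exactly, with states in $[-\frac12,\frac12]$.

One round of A1 for these two EVs is non-expansive in the Euclidean norm. The later layers perturb each round by at most $\gamma N\rho\sqrt{4T_0}\le2\rho\sqrt{T_0}$. Each of the two EVs has a constant rate on the $T_0$ slots of its source, so that rate deviates by at most $2K\rho$. Thus $E_0\le2K\rho+N\rho\le3K\rho$.

Now let $x$ be a node in layer $l\ge1$. All total demands lie in $[0,2N]$. So (7) is the recursion (5), with its original drivers, plus a term $\gamma\xi_i^k$ inside the clipping, where

$$|\xi_i^k|\le E_{l-1}+N\rho+2N\rho.$$

The three terms account for the error in the driver, the load from later layers, and the factor $1/(1+\rho')$.

Let $\bar m=\sum_im_i$. Since $\gamma\bar m\le1$, a step of (5) is non-expansive in the norm $(\sum_im_iq_i^2)^{1/2}$. In that norm, $\hat q^k-q^k$ is at most $K\gamma\sqrt{\bar m}\max|\xi|$. By the Cauchy–Schwarz inequality,

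$$|\hat x^k-x^k|\le K\max|\xi|+N\rho\le K(E_{l-1}+4N\rho).$$

Since $N\le K$, induction gives $E_l\le(3K)^{l+1}\rho$. Hence $E_{2J}\le h_0/(3K)\le h_0/4$. ■
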